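\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand\R{{\mathbb R}}
\newcommand\E{{\mathbb E}}
\newcommand\bX{{\mathbf X}}
\newcommand\bB{{\mathbf B}}
\newcommand\br{{\mathbf r}}
\newcommand\cH{{\mathcal H}}
\newcommand\cP{{\mathcal P}}
\newcommand\cW{{\mathcal W}}
\newcommand\cT{{\mathcal T}}
\newcommand\dd{{\mathsf d}}
\newcommand\one{{\mathbf 1}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Var}{Var}

\title{Sharp conditions for coercivity and ergodicity\\ in the learning of interacting particle systems}
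\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coercivity condition makes the interaction kernel of a particle system identifiable from data. Li and Lu proved it for a family of negative definite potentials, with constants that depend on the number $N$ of particles. We determine when it holds. If the potential satisfies $\Phi'\to\infty$ and $\Phi''\to0$ at infinity, the stationary system of $N\ge3$ particles with noise level $\sigma$ is coercive if and only if $e^{-2\Phi/(N\sigma^2)}$ is positive definite. Hence it is coercive for infinitely many $N$ exactly when $\Phi$ is negative definite. For regular attractive potentials of this kind, the coercivity constant and the observation time can be chosen independently of $N$. We also characterize size-independent ergodicity for attractive potentials of at least linear and at most quadratic growth: the relative positions have a spectral gap bounded below uniformly in $N$, in every dimension and at every noise level, if and only if $r\Phi'(r)$ is nondecreasing.
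\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that the kernel $\phi$ is to be learned from trajectories of the system
\begin{equation}\label{eq:sys}
d\bX_i^t=\frac1N\sum_{j\ne i}\phi(|\bX_j^t-\bX_i^t|)(\bX_j^t-\bX_i^t)\,dt+\sigma\,d\bB_i^t,\qquad i=1,\dots,N.
\end{equation}
Here $\bX_i^t\in\R^d$, the $\bB_i$ are independent Brownian motions, $\sigma>0$, and $\phi(r)=\Phi'(r)/r$ for a potential $\Phi$ with $\Phi(0)=0$. Each particle feels only a sum of forces, so the data need not determine $\phi$. The learning theory of \cite{BFHM,LZTM,LMT} therefore assumes a coercivity condition. Li, Lu, Maggioni, Tang and Zhang \cite{LLMTZ} gave it the following form, which remains meaningful as $N\to\infty$. Write $\br_{ij}^t=\bX_i^t-\bX_j^t$ and $F_h(y)=h(|y|)y/|y|$, with $F_h(0)=0$.

\begin{definition}[Coercivity condition]\label{def:cc}
The system \eqref{eq:sys} on $[0,T]$ is coercive on a finite dimensional space $\cH$ if, for some $c>0$,
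\begin{equation}\label{eq:cc}
\overline I_T(h):=\frac1T\int_0^T\E\big[F_h(\br_{12}^t)\cdot F_h(\br_{13}^t)\big]dt\ \ge\ \frac cT\int_0^T\E\big[h(|\br_{12}^t|)^2\big]dt,\qquad h\in\cH .
\end{equation}
It is coercive if this holds on every finite dimensional space on which the right side is finite.
\end{definition}

Coercivity was conjectured to hold widely, on the basis of Gaussian computations and numerical tests. It is proved in \cite{LLMTZ} for linear systems and for some stationary three-particle systems. The closest work to ours is that of Li and Lu \cite{LL}. They treat every $N$ for the potentials $(a+r^\theta)^\gamma$ with $1<\theta\le2$ and $1/\theta<\gamma\le1$, and for their sums with negative definite potentials. They use negative definiteness to get positivity at equilibrium, and convexity to get convergence to equilibrium. Their constants depend on $N$ in an uncontrolled way. The later minimax theory of \cite{WSL} obtains positivity by assuming conditional independence. This leaves three questions: which systems are coercive, whether the constant is independent of $N$, and which systems equilibrate at a rate independent of $N$.

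We answer these questions in this paper.

\smallskip
\noindent(i) \emph{An exact criterion for coercivity} (Theorem \ref{thm:stat}). Suppose that
\begin{equation}\label{eq:growth}
\Phi'(r)\to\infty\quad\text{and}\quad\Phi''(r)\to0\qquad\text{as }r\to\infty,
\end{equation}
as is the case for all the non-quadratic potentials $(a+r^\theta)^\gamma$ above. Then, for each $N\ge3$,
\[
\text{the stationary system is coercive}\iff e^{-2\Phi(|y|)/(N\sigma^2)}\text{ is positive definite on }\R^d .
\]
So negative definiteness is necessary, as well as sufficient, for coercivity at infinitely many $N$. Arbitrarily small smooth perturbations of potentials in \cite{LL} destroy coercivity for every $N$.

\smallskip
\noindent(ii) \emph{Independence of $N$} (Theorem \ref{thm:unif}). For negative definite potentials and compactly supported hypothesis functions, \eqref{eq:cc} holds out of equilibrium for $T\ge T_0$, with $c$ and $T_0$ independent of $N$.

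\smallskip
\noindent(iii) \emph{An exact criterion for size-independent ergodicity} (Theorem \ref{thm:gap}). The spectral gap of the relative positions is bounded below uniformly in $N$, for every $d$ and $\sigma$, if and only if
\begin{equation}\label{eq:virial}
r\Phi'(r)=r^2\phi(r)\ \text{ is nondecreasing.}
\end{equation}
Convexity asks the same of $r\phi(r)$. If \eqref{eq:virial} fails, the gap is exponentially small in $N$ for suitable $d$ and $\sigma$.

\smallskip
Results (ii) and (iii) are proved for the following class of attractive potentials. It contains $(a+r^\theta)^\gamma-a^\gamma$ for the above parameters.

\begin{assumption}\label{as}
$\Phi\in C^1[0,\infty)\cap C^2(0,\infty)$, $\Phi(0)=\Phi'(0)=0$, and $\Phi'>0$ on $(0,\infty)$. The function $\Phi''$ is bounded below and has a finite limit at infinity. For some $\alpha\in[1,2]$, the ratio $\Phi'(r)/r^{\alpha-1}$ lies between two positive constants for $r\ge1$.
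\end{assumption}

For systems without confinement, the earlier $N$-uniform estimates that we know require convexity \cite{Mal,CGM} or a small bounded perturbation of a linear force \cite{DEGS}. With a confining potential or on a torus, uniform functional inequalities have been obtained for weak interactions \cite{GLWZ}, and have been related to properties of the free energy \cite{DGPS,BBD,Mon,MFL}. See also \cite{BKM} for logarithmic attraction. In our setting the particles are held together only by their own attraction, translations form a zero mode, and no logarithmic Sobolev inequality is available when $\alpha<2$.

The sufficiency in (i) refines the positive definite kernel argument of \cite{LLMTZ,LL}. For the necessity, we show that when particles 2 and 3 are pulled far from particle 1, they also separate from all the other particles. The test function then sees only their mutual Boltzmann factor. For (iii), we use the integrated Bochner formula with conditioning, as Helffer and Ledoux do for spin systems \cite{Led}, but we condition on the complement of a large block of particles.

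Three limits of the results should be noted. The constants come from compactness and are not explicit. Short non-stationary trajectories are not treated. Our counterexamples concern Definition \ref{def:cc}; they do not contradict the weaker condition of \cite{LZTM,LMT}, which contains an additional diagonal term of order $1/N$.

Section \ref{sec:mf} studies the stationary density as $N\to\infty$, and Section \ref{sec:gap} proves (iii). Section \ref{sec:stat} proves (i) and uses only the notation of Section \ref{sec:mf}. Section \ref{sec:nonstat} proves (ii) and a version for a single trajectory. Appendix \ref{sec:app} states the classical facts that we quote.

\section{The stationary density and its mean-field limit}\label{sec:mf}
In this section we identify the large $N$ limit of laws that are close to stationary. Put
\[
W(y)=\frac{2}{\sigma^2}\Phi(|y|),\qquad H(x)=\frac1N\sum_{i<j}W(x_i-x_j),\qquad L=\Delta-\nabla H\cdot\nabla .
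\]
We also write $W(r)$ for the radial profile, and $M[v]=v\cdot Mv$ for a matrix $M$. Functions of the relative positions are viewed either as functions on $E_N=\{x\in\R^{dN}:\sum_ix_i=0\}$ or as translation invariant functions on $\R^{dN}$. On them, \eqref{eq:sys} has generator $\frac{\sigma^2}2L$ and reversible law $\pi_N=Z_N^{-1}e^{-H}$. We normalize Lebesgue measure by putting one particle at the origin; the choice of particle is immaterial. Since $e^{-H}=\prod_i\big(e^{-\frac12\sum_jW(x_i-x_j)}\big)^{1/N}$, H\"older's inequality gives
\begin{equation}\label{eq:Z}
Z_N\le\Big(\int e^{-W/2}\Big)^{N-1}.
\end{equation}

Assumption \ref{as} is in force in Sections \ref{sec:mf} and \ref{sec:gap}. It implies that the distributional Hessian $\nabla^2W$ lies in $L^1+L^\infty$. Let $\cP$ be the space of probability measures on $\R^d$ with a finite moment of order $\alpha-1$. Give it the Wasserstein distance $\dd$ of the metric $\min(|y-z|,|y-z|^{\alpha-1})$. Convergence in $\cP$ means weak convergence together with uniform integrability of $|y|^{\alpha-1}$. For $m\in\cP$ let
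\[
V_m(y)=\int[W(y-z)-W(z)]\,m(dz).
\]
We call $m$ a \emph{steady state} if it has a density proportional to $e^{-V_m}$.

\begin{theorem}\label{thm:mf}
\textup{(1)} Let $N=N_n\to\infty$, and let $\nu_n=f_n^2\pi_N$ be probability measures with $\int|\nabla f_n|^2d\pi_N=o(N)$. Sample $x$ from $\nu_n$ and an independent uniform index $\iota$. Then the laws of $m_n=\frac1N\sum_i\delta_{x_i-x_\iota}$ are tight on $\cP$, and every limit law is carried by the steady states.

\textup{(2)} If \eqref{eq:virial} holds, the steady states are the translates of one radial density $\mu$. Let $\cW$ be the Hilbert--Schmidt operator on $L_0^2(\mu)=\{g\in L^2(\mu):\int g\,d\mu=0\}$ with $\langle g,\cW\tilde g\rangle=\iint W(y-z)g(y)\tilde g(z)\,d\mu\,d\mu$. Then, for some $c>0$,
\begin{equation}\label{eq:nondeg}
\langle g,(1+\cW)g\rangle+\Big|\int y\,g\,d\mu\Big|^2\ge c\|g\|^2,\qquad g\in L^2_0(\mu).
\end{equation}
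\end{theorem}

Taking $f_n=1$ in (1) shows that steady states exist. Both parts use a bound on the mean force.

\begin{lemma}\label{lem:drift}
Each point of $\cP$ has a neighborhood on which, with fixed constants $c,C>0$ and $R_0\ge2$,
\begin{equation}\label{eq:drift}
|\nabla V_m(y)|\le C(1+|y|^{\alpha-1})\ \text{ for all }y,\qquad y\cdot\nabla V_m(y)\ge c|y|^\alpha\ \text{ for }|y|\ge R_0 .
\end{equation}
In particular, each steady state satisfies $C^{-1}e^{-C|y|^\alpha}\le m(y)\le Ce^{-|y|^\alpha/C}$ for some $C$.
\end{lemma}
\begin{proof}
The first bound follows from $|\nabla W(y-z)|\le C(1+|y|^{\alpha-1}+|z|^{\alpha-1})$. For $|y|\ge2$, splitting the integral at $|z|=|y|/2$ gives
\[
\frac y{|y|}\cdot\nabla V_m(y)\ge c|y|^{\alpha-1}m(|z|\le|y|/2)-C\int_{|z|>|y|/2}|z|^{\alpha-1}m(dz).
\]
For large $|y|$, the last integral is uniformly small on a small neighborhood of a given measure.
\end{proof}

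\begin{proof}[Proof of Theorem \ref{thm:mf}(1)]
By approximation in $H^1(\pi_N)$, which changes $\nu_n$ by $o(1)$ in total variation, we may take $f_n\in C_c^\infty(E_N)$. For a smooth translation invariant field $\Xi=(\xi_1,\dots,\xi_N)$ with $|\xi_i|\le C$, integration by parts gives
\begin{equation}\label{eq:ibp}
\frac1N\int(\nabla H\cdot\Xi-\Div\Xi)\,d\nu_n=\frac2N\int f_n\nabla f_n\cdot\Xi\,d\pi_N\to0 .
\end{equation}

For $R\ge1$ let $G_R(y)=y/\sqrt{R^2+|y|^2}$, and take $\xi_i=\frac1N\sum_lG_R(x_i-x_l)$. Then $\Div\Xi\le Nd/R$, and
\[
\frac1N\nabla H\cdot\Xi=\frac1{2N^3}\sum_{i,j,l}\nabla W(x_i-x_j)\cdot\big[G_R(x_i-x_l)-G_R(x_j-x_l)\big].
\]
Every term is nonnegative, because $G_R$ is a monotone map and $W'\ge0$. Suppose that $D=|x_i-x_j|\ge R$ is a longest side of the triangle $x_ix_jx_l$. Then $(x_i-x_j)\cdot(x_i-x_l)$ and $(x_j-x_i)\cdot(x_j-x_l)$ are nonnegative with sum $D^2$, so the corresponding term is at least $W'(D)/\sqrt2\ge cD^{\alpha-1}$. Hence
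\[
\limsup_n\ \E\int_{|y|\ge R}|y|^{\alpha-1}m_n(dy)\le C/R .
\]
This gives tightness on $\cP$, and uniform integrability of the random variables $\int|y|^{\alpha-1}dm_n$.

Next let $\xi\in C_c^\infty(\R^d;\R^d)$, and let $\Theta(m)$ be a smooth bounded function of finitely many integrals of test functions against $m$. For each value of $\iota$, use \eqref{eq:ibp} with $\xi_\iota=0$ and $\xi_i=\Theta(m_n)\xi(x_i-x_\iota)$ for $i\neq\iota$. Since $\nabla_i\Theta(m_n)=O(1/N)$ for $i\ne\iota$, averaging over $\iota$ gives
\[
\E\big[\Theta(m_n)A_\xi(m_n)\big]\to0,\qquad A_\xi(m):=\int(\xi\cdot\nabla V_m-\Div\xi)\,dm .
\]
The function $A_\xi$ is continuous on $\cP$, and the variables $A_\xi(m_n)$ are uniformly integrable. Under a limit law we therefore have $A_\xi(m)=0$ almost surely, for a countable dense set of $\xi$. Thus $\nabla m=-m\nabla V_m$, and $m$ is a steady state.
\end{proof}

Part (2) needs two more lemmas. Radial symmetry is known for forces bounded at infinity \cite{CHVY}. For growing forces we use moving planes in the integral form of \cite{CLO}. For a unit vector $e$, let $\Sigma_\tau=\{y\cdot e>\tau\}$, let $y^\tau$ be the reflection of $y$ in $\partial\Sigma_\tau$, and put
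\[
J_\tau(y,z)=W(y-z^\tau)-W(y-z)>0,\qquad y,z\in\Sigma_\tau .
\]

\begin{lemma}\label{lem:sym}
A steady state $m$ with barycenter $0$ is radial, and $V=W*m$ satisfies
\begin{equation}\label{eq:PF}
\partial_eV(y)=\int_{\Sigma_0}J_0(y,z)\,\partial_eV(z)\,m(dz)>0,\qquad y\in\Sigma_0 .
\end{equation}
\end{lemma}
\begin{proof}
On $\Sigma_\tau$, the function $\psi_\tau(y)=V(y)-V(y^\tau)$ satisfies
\begin{equation}\label{eq:mp}
\psi_\tau(y)=\int_{\Sigma_\tau}J_\tau(y,z)\big(e^{\psi_\tau(z)}-1\big)m(dz).
\end{equation}
Let $D_\tau=\{y\in\Sigma_\tau:\psi_\tau(y)<0\}$. Since $e^s-1\ge s$,
\[
\|\psi_\tau\|_{L^2(D_\tau,m)}\le\|J_\tau\|_{L^2(D_\tau^2,m\otimes m)}\|\psi_\tau\|_{L^2(D_\tau,m)} .
\]
For $\tau$ bounded below, $J_\tau\le C(1+|y|^2+|z|^2)$. So $D_\tau$ is empty whenever $m(D_\tau)$ is small, and in particular for large $\tau$.

Let $\tau_0$ be the least number such that $\psi_\tau\ge0$ for all $\tau\ge\tau_0$. It is finite, since $\psi_\tau\ge0$ implies $m(\Sigma_\tau)\le\frac12$. If $\psi_{\tau_0}\not\equiv0$, then $\psi_{\tau_0}>0$ by \eqref{eq:mp}. Then $m(D_\tau)\to0$ as $\tau\uparrow\tau_0$, which contradicts minimality. So $m$ is symmetric about $\partial\Sigma_{\tau_0}$, and $\tau_0=0$. As $e$ is arbitrary, $m$ is radial. The inequalities $\psi_\tau\ge0$ for $\tau>0$ give $\partial_eV\ge0$ on $\Sigma_0$. Finally $\partial_eV=-W*(m\,\partial_eV)$, which gives the identity in \eqref{eq:PF} and then strict positivity.
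\end{proof}

\begin{lemma}\label{lem:shell}
Let $d\ge2$, let $\omega$ be uniform on the unit sphere, and assume \eqref{eq:virial}. Then $\Gamma(s,t)=\E\,W(e^se_1-e^t\omega)$ is convex on $\R^2$, where $e_1$ is the first coordinate vector.
\end{lemma}
\begin{proof}
Write $\omega_1+i\omega_2=\varrho e^{i\beta}$, with $\beta$ uniform and independent of $\varrho\in[0,1]$. Then $|e^se_1-e^t\omega|=|P(s,t+i\beta)|$ for the holomorphic map
\[
P(\zeta_1,\zeta_2)=\big(e^{\zeta_1}-\varrho e^{\zeta_2},\ \sqrt{1-\varrho^2}\,e^{\zeta_2}\big)\in\mathbb C^2 .
\]
By \eqref{eq:virial}, $W(r)$ is a convex increasing function of $\log r$. Hence $W(|P|)$ is plurisubharmonic, and so is its average over $\operatorname{Im}\zeta_2$. This average depends only on $(\operatorname{Re}\zeta_1,\operatorname{Re}\zeta_2)$, so it is convex. Now average over $\varrho$.
\end{proof}

We record two integrations by parts. If $m$ is a steady state, $\xi$ is locally Lipschitz, and $\xi$ and $(\Div\xi)^-$ grow at most polynomially, then
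\begin{equation}\label{eq:stationary}
\int\Div\xi\,dm=\frac12\iint\nabla W(y-z)\cdot(\xi(y)-\xi(z))\,dm\,dm .
\end{equation}
Next let $\mu$ be a centered steady state and $V=W*\mu$. For $w\in H^1(\mu;\R^d)$ put $g=-\Div(\mu w)/\mu$. For test fields,
\[
\|g\|^2=\int\big(\operatorname{tr}(Dw\,Dw)+\nabla^2V[w]\big)d\mu,\qquad
\langle g,\cW\tilde g\rangle=-\iint w(y)\cdot\nabla^2W(y-z)\tilde w(z)\,d\mu\,d\mu .
\]
These identities extend to $H^1(\mu)$ by density, because $|\nabla^2W|*\mu$ is bounded. So, for gradient fields $w,\tilde w\in H^1(\mu)$,
\begin{equation}\label{eq:hess}
\|Dw\|^2+\|D\tilde w\|^2+\iint\nabla^2W(y-z)[w(y)-\tilde w(z)]\,d\mu\,d\mu=\|g\|^2+\|\tilde g\|^2+2\langle g,\cW\tilde g\rangle .
\end{equation}

In the next proof, the comparison of two steady states through the free energy follows the strategy of \cite{CC,DYY}. The Perron--Frobenius treatment of nonradial modes is familiar from \cite{Len}.

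\begin{proof}[Proof of Theorem \ref{thm:mf}(2)]
\textbf{Step 1: uniqueness.} Let $m_0,m_1$ be radial steady states, and let $\cT(y)=e^{\theta(|y|)}y$ be the increasing radial map that carries $m_0$ to $m_1$. The density bounds in Lemma \ref{lem:drift} show that $\theta$ is bounded and that $\log\det D\cT=\log m_0-\log m_1\circ\cT$ grows at most polynomially. For $\mathcal F(m)=\int m\log m+\frac12\iint W(y-z)\,dm\,dm$,
\[
\mathcal F(m_1)-\mathcal F(m_0)=-\int\log\det D\cT\,dm_0+\frac12\iint\big[W(\cT y-\cT z)-W(y-z)\big]dm_0\,dm_0 .
\]

If $d\ge2$, the tangent inequality for $\Gamma$ and \eqref{eq:stationary} bound the last term below by $\int\Div(\theta y)\,dm_0=\int(d\theta+r\theta')\,dm_0$, where $r=|y|$. Also $\log\det D\cT=d\theta+\log(1+r\theta')$.

If $d=1$, let $\xi'=\log\cT'$ and $s=\frac{\xi(y)-\xi(z)}{y-z}$. Jensen's inequality gives $\frac{\cT y-\cT z}{y-z}\ge e^s$, and \eqref{eq:virial} gives $W(e^sr)\ge W(r)+s\,rW'(r)$. By \eqref{eq:stationary}, the last term is at least $\int\log\cT'\,dm_0$.

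In both cases $\mathcal F(m_1)\ge\mathcal F(m_0)$, with equality only if $\theta$ is constant. By symmetry equality holds. Now \eqref{eq:stationary} with $\xi(y)=y$ says that $rW'(r)$, at $r=|y-z|$, has mean $2d$ under both $m_0^{\otimes2}$ and $m_1^{\otimes2}$. This function is nondecreasing and nonconstant, so $\theta=0$.

\textbf{Step 2: nonradial modes.} The functions $\partial_eV$ lie in the kernel of $1+\cW$, and $\int y\,\partial_eV\,d\mu=e$. Since $\cW$ is compact, \eqref{eq:nondeg} follows if we show that
\[
-\cW g=\ell g,\quad \ell\ge1,\quad g\perp\partial_eV\text{ for all }e\qquad\Longrightarrow\qquad g=0 .
\]
Let $g_e$ be the odd part of $g$ under the reflection in $e^\perp$. On $\Sigma_0$ we have $\ell g_e=\int_{\Sigma_0}J_0(\cdot,z)g_e(z)\mu(dz)$. Take absolute values and integrate against $\partial_eV\,d\mu$. By \eqref{eq:PF} the triangle inequality must be an equality, so $g_e$ has one sign on $\Sigma_0$. Orthogonality to $\partial_eV$ gives $g_e=0$. Thus $g$ is radial.

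\textbf{Step 3: radial modes.} By the eigenvalue equation, $g$ is continuous with polynomial growth. Put
\[
\theta(r)=\frac1{r^d\mu(r)}\int_r^\infty g(s)\mu(s)s^{d-1}ds,\qquad w(y)=\theta(|y|)y .
\]
Then $g=-\Div(\mu w)/\mu$. By $\int g\,d\mu=0$ and \eqref{eq:drift}, the functions $\theta$ and $r\theta'=-g-d\theta+rV'\theta$ are locally bounded with polynomial growth. Now \eqref{eq:hess} gives
\begin{equation}\label{eq:second}
0\ge(1-\ell)\|g\|^2=\|Dw\|^2+\frac12\iint\nabla^2W(y-z)[w(y)-w(z)]\,d\mu\,d\mu .
\end{equation}
If $d\ge2$, use $|Dw|^2=(r\theta')^2+\Div(\theta^2y)$ and \eqref{eq:stationary}. The right side of \eqref{eq:second} becomes
\[
\int(r\theta')^2d\mu+\frac12\iint\frac{d^2}{dt^2}\Big|_{t=0}\Gamma\big(\log|y|+t\theta(|y|),\ \log|z|+t\theta(|z|)\big)\,d\mu\,d\mu .
\]
Here $\Gamma$ is $C^2$ off the diagonal, which is a null set. By Lemma \ref{lem:shell}, $\theta$ is constant.

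If $d=1$, use \eqref{eq:stationary} with $\xi'=(w')^2$ and the Cauchy--Schwarz inequality. With $r=|y-z|$,
\[
\|w'\|^2\ge\frac12\iint\frac{W'(r)}r(w(y)-w(z))^2d\mu\,d\mu ,
\]
with equality only for constant $w'$. Since $W''+W'/r\ge0$, \eqref{eq:second} again forces $\theta$ to be constant.

For constant $\theta$, the right side of \eqref{eq:second} is $\frac12\theta^2\iint r(rW')'\,d\mu\,d\mu$, with $r=|y-z|$. The integral is positive. Hence $\theta=0$ and $g=0$.
\end{proof}

\section{Convergence to the stationary density, uniformly in $N$}\label{sec:gap}
We now determine when the relative positions relax at a rate independent of $N$. Their spectral gap is
\[
\lambda_N=\inf_f\ \frac{\sigma^2}{2}\,\frac{\int|\nabla f|^2d\pi_N}{\Var_{\pi_N}(f)} .
\]
The infimum is over all nonconstant $f\in H^1(\pi_N)$; no permutation symmetry is imposed.

\begin{theorem}[Ergodicity]\label{thm:gap}
Let $\Phi$ satisfy Assumption \ref{as}.

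\textup{(1)} If $r\Phi'(r)$ is nondecreasing, then $\inf_{N\ge2}\lambda_N>0$ for every $d\ge1$ and every $\sigma>0$.

\textup{(2)} Otherwise, for every sufficiently large $d$ there are $\sigma,c>0$ such that $\lambda_N\le e^{-cN}$ for all large $N$.
\end{theorem}

\begin{example}
Let $\phi(r)=(1+r^2)^{-1/4}+K(1+r^2)^{-\beta}$ with $K>0$ and $\beta\ge\frac14$. The potential is negative definite in every dimension, by Theorem \ref{thm:pd}. It is convex for all $K$ only when $\beta\le\frac12$, whereas part \textup{(1)} applies for all $K$ when $\beta\le1$. For $\beta>1$ and large $K$, part \textup{(2)} applies.
\end{example}

The proof of part (1) rests on an inequality for $k$ particles in the field of the others. Choose a continuous nonincreasing function $\kappa$ on $[0,\infty)$ with $\kappa(\infty)=0$ and $\nabla^2W(y)\ge-\kappa(|y|)I_d$. Put $\kappa_0=\kappa(0)$. For a function $f(y_1,\dots,y_k)$ with $v_i=\nabla_if$, define
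\begin{align*}
q(f)={}&\sum_i|\nabla_iv_i|^2+\frac{N-1}{k-1}\sum_{i\ne j}|\nabla_jv_i|^2\\
&+\frac{N-1}{N(k-1)}\sum_{i<j}\nabla^2W(y_i-y_j)[v_i-v_j]+\frac1k\Big|\sum_iv_i\Big|^2 .
\end{align*}
Only the third term can be negative, and it is at least
\begin{equation}\label{eq:neg}
-\frac2{k-1}\sum_{i\ne j}\kappa(|y_i-y_j|)|v_i|^2\ \ge\ -2\kappa_0|\nabla f|^2 .
\end{equation}
Suppose that the other $N-k$ particles are at $z$, with empirical measure $m_z$. The conditional density of the $k$ particles under $\pi_N$ is then
\[
p_z(y)\propto\exp\Big(-\frac{N-k}N\sum_iV_{m_z}(y_i)-\frac1N\sum_{i<j}W(y_i-y_j)\Big).
\]

\begin{lemma}\label{lem:block}
Assume \eqref{eq:virial}. There is $c_*>0$ with the following property. For each $k\ge2+2\|\cW\|$ there is $\delta>0$ such that, if $N>1/\delta$ and $\dd(m_z,\mu)<\delta$, then
\[
\int q(f)\,p_z\ge c_*\int|\nabla f|^2p_z,\qquad f\in C_c^\infty(\R^{dk}).
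\]
\end{lemma}
\begin{proof}
Suppose that the claim fails for some $c_*$ and $k$. We show that $c_*$ must then exceed a positive constant independent of $k$. There is a sequence, whose index we suppress, with
\[
N\to\infty,\qquad m_z\to\mu,\qquad\sum_i\|v_i\|_z^2=1,\qquad\int q(f)p_z\le c_*,
\]
where $\|\cdot\|_z$ is the norm of $L^2(p_z)$. By \eqref{eq:neg}, $\|\nabla_iv_i\|_z$ is bounded and $\|\nabla_jv_i\|_z\to0$ for $j\ne i$. By \eqref{eq:drift} and dominated convergence, $p_z\to\mu^{\otimes k}$ locally uniformly. So, along a subsequence, $v_i\to w_i$ weakly in $H^1_{\rm loc}$, strongly in $L^2_{\rm loc}$, and almost everywhere. Each $w_i$ depends only on $y_i$ and is a gradient field in $H^1(\mu)$. Put $a=\sum_i\|w_i\|_{L^2(\mu)}^2$.

\textbf{Step 1: tails.} By \eqref{eq:drift}, for $R\ge R_0$ and large $N$,
\[
\nabla_jH\cdot G_R(y_j)-\Div G_R(y_j)\ge c_1|y_j|^{\alpha-1}\one_{|y_j|\ge R}-\frac{C_1}R-\frac{C_k}N\Big(1+\sum_l|y_l|^{\alpha-1}\Big),
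\]
with $c_1,C_1>0$ independent of $k$. Integrate against $|v_i|^2p_z$. After integration by parts in $y_j$, the left side is at most $2\|v_i\|_z\|\nabla_jv_i\|_z$. Summing over $i,j$ with $R=R_0$ shows that $\int\sum_l|y_l|^{\alpha-1}|\nabla f|^2p_z$ is bounded. The last term is therefore negligible, and
\begin{equation}\label{eq:tail}
c_1\int_{|y_j|\ge R}|v_i|^2p_z\le\frac{C_1}R\|v_i\|_z^2+2\|v_i\|_z\|\nabla_jv_i\|_z+o(1).
\end{equation}
In particular, $|v_i|^2p_z$ is tight in every variable other than $y_i$. Hence
\begin{equation}\label{eq:conv}
\int b\,|v_i|^2p_z\to\int b\,|w_i|^2d\mu^{\otimes k}\qquad\text{for }b=\one_{|y_i|<R}\ \text{ and for }\ b=\kappa(|y_i-y_j|),\ j\ne i .
\end{equation}
By \eqref{eq:neg} and \eqref{eq:conv}, $\limsup\sum_i\|\nabla_iv_i\|_z^2\le c_*+2\kappa_0a$. Sum \eqref{eq:tail} over $j=i$, pass to the limit, and let $R\to\infty$. This gives
\begin{equation}\label{eq:alow}
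c_1(1-a)\le2(c_*+2\kappa_0a)^{1/2}.
\end{equation}

\textbf{Step 2: the limiting form.} Subtract the left side of \eqref{eq:neg} from the third term of $q(f)$, apply Fatou's lemma, and use \eqref{eq:conv}. With $\bar w=\frac1k\sum_iw_i$, we obtain
\[
c_*\ge\sum_i\|Dw_i\|^2+\frac1{k-1}\sum_{i<j}\iint\nabla^2W(y-y')[w_i(y)-w_j(y')]\,d\mu\,d\mu+k\Big|\int\bar w\,d\mu\Big|^2 .
\]
Let $g_i=-\Div(\mu w_i)/\mu$ and $\bar g=\frac1k\sum_ig_i$. By \eqref{eq:hess}, the right side equals
\[
k\Big(\langle\bar g,(1+\cW)\bar g\rangle+\Big|\int y\,\bar g\,d\mu\Big|^2\Big)+\sum_i\Big\langle g_i-\bar g,\Big(1-\frac{\cW}{k-1}\Big)(g_i-\bar g)\Big\rangle .
\]
By \eqref{eq:nondeg} and the choice of $k$, this is at least $\min(c,\frac12)\sum_i\|g_i\|^2$. The measure $\mu$ satisfies a Poincar\'e inequality by Theorem \ref{thm:diff}. Writing $w_i=\nabla\varphi_i$, we get $\|w_i\|^2=\langle\varphi_i,g_i\rangle\le C\|w_i\|\|g_i\|$. Thus $a\le C_2c_*$, with $C_2$ independent of $k$. Together with \eqref{eq:alow}, this bounds $c_*$ below as claimed.
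\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}(1)]
For fixed $N$ we have $x\cdot\nabla H\ge c|x|$ for large $x\in E_N$, so $\lambda_N>0$ by Theorem \ref{thm:diff}. Suppose that $\lambda_N\to0$ along a sequence $N\to\infty$. By the spectral theorem and Theorem \ref{thm:diff}, there are $f=f_N\in C_c^\infty(E_N)$ with
\[
\int|\nabla f|^2d\pi_N=1,\qquad\int(Lf)^2d\pi_N\to0 .
\]
With $v_i=\nabla_if$, Bochner's formula reads
\[
\int(Lf)^2d\pi_N=\int\Big(|\nabla^2f|^2+\frac1N\sum_{i<j}\nabla^2W(x_i-x_j)[v_i-v_j]\Big)d\pi_N .
\]
It holds by mollification, since $H\in C^1\cap W^{2,1}_{\rm loc}$. It shows that $\int|\nabla^2f|^2d\pi_N\le2\kappa_0+o(1)$. So Theorem \ref{thm:mf} applies to the probability measures $\nu=|\nabla f|^2\pi_N$. If $\mathcal D(x)$ denotes the $\dd$-distance from the empirical measure of $x$ to the set of translates of $\mu$, then $\mathcal D\to0$ in $\nu$-probability.

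Fix $k>1/c_*$ and $\delta$ as in Lemma \ref{lem:block}. Let $\mathcal N$ be the event that $\mathcal D(x_{S^c})\ge\delta$ for some set $S$ of $k$ indices. Deleting $k$ particles affects neither weak convergence nor uniform integrability of empirical measures. Hence $\nu(\mathcal N)\to0$.

Let $q_S$ be $q(f)$ computed in the variables $x_S$. Condition on $x_{S^c}$. Use Lemma \ref{lem:block} after a translation when $\mathcal D(x_{S^c})<\delta$, and use \eqref{eq:neg} otherwise. This yields
\begin{equation}\label{eq:qS}
\int q_S\,d\pi_N\ge\int\big(c_*-(c_*+2\kappa_0)\one_{\mathcal N}\big)\sum_{i\in S}|v_i|^2\,d\pi_N .
\end{equation}
Now let $S$ be uniformly random. Since $\sum_{i=1}^Nv_i=0$,
\[
\frac Nk\,\E_S\,q_S=|\nabla^2f|^2+\frac1N\sum_{i<j}\nabla^2W(x_i-x_j)[v_i-v_j]+\frac{N-k}{k(N-1)}|\nabla f|^2 .
\]
Averaging \eqref{eq:qS} gives $\int(Lf)^2d\pi_N+1/k\ge c_*-o(1)$. This contradicts $k>1/c_*$.
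\end{proof}

For part (2), we show that in high dimension the entropy is not a concave function of the energy. This is the classical mechanism of a first order phase transition.

\begin{proof}[Proof of Theorem \ref{thm:gap}(2)]
The function $s(t)=\log\Phi^{-1}(t)$ has derivative $1/(r\Phi'(r))$ at $t=\Phi(r)$, so it is not concave. It increases from $-\infty$ to $\infty$ and is $o(t)$ at infinity. Its least concave majorant therefore contains a segment that touches the graph only at its two endpoints. That is, there are $a\in\R$, $b>0$ and $0<r_1<r_2$ with
\begin{equation}\label{eq:bitan}
\log r\le a+b\Phi(r)\qquad(r>0),
\end{equation}
where equality holds at $r_1,r_2$ and fails between them. Fix $t_*\in(\Phi(r_1),\Phi(r_2))$, and put
\[
\mathcal C=\Big\{m:\iint\Phi(|y-z|)\,dm\,dm\le t_*\Big\},\qquad\mathsf S_d=\sup_{m\in\mathcal C}\Big(-\int m\log m\Big),\qquad c_d=\frac12\log\frac{\pi e}d .
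\]

\textbf{Step 1: there is $\delta>0$ such that $\mathsf S_d\le d(c_d+a+bt_*-\delta)$ for large $d$.} By the Riesz rearrangement inequality it suffices to consider radial $m$, say the law of $R\omega$ with $\omega$ uniform on the sphere. Primes denote independent copies. On $\mathcal C$ we have $\E R\le\E|R\omega-R'\omega'|\le C$, uniformly in $d$. Comparison with the probability density $|S^{d-1}|^{-1}|y|^{1-d}e^{-|y|}$ gives
\[
-\int m\log m\le\log|S^{d-1}|+(d-1)\E\log R+\E R ,
\]
and $\log|S^{d-1}|=d(c_d+\log\sqrt2)+o(d)$.

If the claim fails, there are such variables $R_d$, along a sequence $d\to\infty$, with $\liminf\E\log(\sqrt2R_d)\ge a+bt_*$. We may assume $R_d\to R$ in law. Since $\omega\cdot\omega'\to0$ in probability, Fatou's lemma gives $\E\Phi(\sqrt{R^2+R'^2})\le t_*$. Since $\log^+R_d$ is uniformly integrable,
\[
a+bt_*\le\E\log\sqrt{2RR'}\le\E\log\sqrt{R^2+R'^2}\le a+b\,\E\Phi\big(\sqrt{R^2+R'^2}\big)\le a+bt_* .
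\]
So equality holds throughout. Then $R$ is constant, $\Phi(\sqrt2R)=t_*$, and \eqref{eq:bitan} is an equality at $\sqrt2R\in(r_1,r_2)$. This is a contradiction.

\textbf{Step 2: volumes.} Let $U(x)=\binom N2^{-1}\sum_{i<j}\Phi(|x_i-x_j|)$. Choose $\eta>0$ with $6b\eta<\delta$ and $\Phi(r_1)+3\eta<t_*<\Phi(r_2)$. If $U\le t_*-\eta$, some particle $i$ has $\sum_j\Phi(|x_i-x_j|)\le Nt_*$. Put it at the origin. For large $N$, the empirical measure of the others lies in the weakly closed set $\mathcal C$. With the probability density $m_0=z_0^{-1}e^{-\Phi(|y|)}$, we get
\[
\operatorname{vol}\{U\le t_*-\eta\}\le Ne^{Nt_*}z_0^{N-1}\,m_0^{\otimes(N-1)}\big(\text{empirical measure}\in\mathcal C\big).
\]
On $\mathcal C$ the relative entropy with respect to $m_0$ is at least $\log z_0-\mathsf S_d$. By Sanov's theorem,
\begin{equation}\label{eq:volup}
\operatorname{vol}\{U\le t_*-\eta\}\le e^{N(\mathsf S_d+t_*)+o(N)} .
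\end{equation}

For a lower bound, let $x_1=0$ and let $x_2,\dots,x_N$ be independent with law $\mathcal N(0,\frac{r_j^2}{2d}I_d)$. This law has entropy $d(c_d+\log r_j)$. For large $d$, $\E\Phi(|x_2-x_3|)$ is within $\eta/2$ of $\Phi(r_j)$. The law of large numbers, for $U$ and for the logarithm of the density, gives
\begin{equation}\label{eq:vollow}
\operatorname{vol}\{|U-\Phi(r_j)|\le\eta\}\ge e^{Nd(c_d+\log r_j)-o(N)},\qquad j=1,2 .
\end{equation}

\textbf{Step 3: a bottleneck.} Take $d>2t_*/\delta$ large enough for Steps 1 and 2, and let $\sigma^{-2}=bd$. Then $H=(N-1)bd\,U$. By Step 1, \eqref{eq:volup}, \eqref{eq:vollow} and equality in \eqref{eq:bitan},
\[
\frac{\pi_N(t_*-2\eta\le U\le t_*-\eta)}{\pi_N(|U-\Phi(r_j)|\le\eta)}\le e^{-N(d\delta-3db\eta-t_*)+o(N)},\qquad j=1,2,
\]
and $d\delta-3db\eta-t_*>0$. Let $f=\chi(U)$, where $\chi$ is smooth, equal to $0$ below $t_*-2\eta$, and equal to $1$ above $t_*-\eta$. Its variance is at least a quarter of the smaller denominator. Its gradient is supported in the event of the numerator, where it is bounded by a polynomial in $N$. So $\lambda_N$ is exponentially small.
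\end{proof}

\section{Coercivity for stationary processes}\label{sec:stat}
This section characterizes the coercive stationary systems. Assumption \ref{as} is not needed. We only suppose that $\Phi$ is continuous, $\Phi(0)=0$, and $\liminf_{r\to\infty}\Phi(r)/r>0$. In \eqref{eq:growth} it is understood that $\Phi$ is $C^2$ near infinity.

Let $p_\infty(u,v)$ be the density of $(\br_{12},\br_{13})$ under $\pi_N$, and let $\rho$ be the law of $|\br_{12}|$. The stationary system is coercive if and only if
\[
I_\infty(h):=\iint F_h(u)\cdot F_h(v)\,p_\infty(u,v)\,du\,dv>0\qquad\text{for all }0\ne h\in L^2(\rho).
\]
Let $B_N(y)=e^{-W(y)/N}=e^{-2\Phi(|y|)/(N\sigma^2)}$.

\begin{theorem}[Coercivity]\label{thm:stat}
Let $N\ge3$, $d\ge1$ and $\sigma>0$.

\textup{(1)} If $B_N$ is positive definite on $\R^d$, the stationary system is coercive.

\textup{(2)} Suppose that \eqref{eq:growth} holds, or that $N=3$. If $B_N$ is not positive definite, then $I_\infty(h)<0$ for some $h\in C_c^\infty(0,\infty)$.
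\end{theorem}

Schoenberg's theorem (Theorem \ref{thm:pd}) turns this into a condition on $\Phi$ alone.

\begin{corollary}
Under \eqref{eq:growth}, the following are equivalent:
\begin{itemize}
\item[\textup{(a)}] $\Phi(|\cdot|)$ is negative definite on $\R^d$;
\item[\textup{(b)}] the stationary system is coercive for all $N\ge3$ and all $\sigma>0$;
\item[\textup{(c)}] for one value of $\sigma$, it is coercive for infinitely many $N$.
\end{itemize}
Statements \textup{(a)} and \textup{(b)} are equivalent even without \eqref{eq:growth}.
\end{corollary}

\begin{example}
Let $\Phi(r)=(1+r^2)^\gamma-1+\psi(r)$ with $\frac12<\gamma<1$ and $\psi\in C_c^\infty(0,\infty)$. For $\psi=0$ the system is coercive. For \emph{every} $\psi\ne0$, it fails to be coercive for all $N\ge3$, $d\ge1$ and $\sigma>0$. Indeed, $B_N$ is real analytic near the origin but not everywhere, so it is not positive definite by Theorem \ref{thm:pd}. When $\psi$ is small, $\Phi$ is still smooth and strictly convex. The same argument applies to the kernel $\phi(r)=\min(1,r^{-1/2})$.
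\end{example}

The proof of Theorem \ref{thm:stat} starts from a factorization of $p_\infty$. Put particle 1 at the origin and particles 2 and 3 at the same point $u$, and let $z=(z_4,\dots,z_N)$ be the other positions. The energy is
\[
K(u,z)=\frac2NW(u)+\frac2N\sum_lW(u-z_l)+\frac1N\sum_lW(z_l)+\frac1N\sum_{l<l'}W(z_l-z_{l'}).
\]
Define a continuous radial function $\Lambda$, probability densities $P_u$, and their Hellinger affinity $A\in(0,1]$ by
\[
e^{-\Lambda(u)}=\int e^{-K(u,z)}dz,\qquad P_u(z)=e^{\Lambda(u)-K(u,z)},\qquad A(u,v)=\int\sqrt{P_uP_v}\,dz .
\]
For $N=3$ there is no variable $z$, and $A=1$. We have $H(0,u,v,z)=\frac12K(u,z)+\frac12K(v,z)+\frac1NW(u-v)$, and $H$ is even. Therefore
\begin{equation}\label{eq:factor}
p_\infty(u,v)=Z_N^{-1}\,e^{-\Lambda(u)/2}\,e^{-\Lambda(v)/2}\,B_N(u-v)\,A(u,v).
\end{equation}
The kernel $A$ is positive definite, and could in principle compensate for a lack of positivity of $B_N$. The next two lemmas show that it cannot do so at large distances.

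\begin{lemma}\label{lem:escape}
Assume \eqref{eq:growth} and $N\ge4$. For each $M>0$, $P_u(\min_l|z_l-u|\le M)\to0$ as $|u|\to\infty$.
\end{lemma}
\begin{proof}
Write $u=re$ with $|e|=1$ and $r$ large. Let $\zeta(t)$ equal $0$ for $t\le-M-2$, equal $1$ for $t\ge-M$, and be affine in between. The map
\[
\cT(y)=y-\zeta(y\cdot e-r)\,e
\]
is a $1$-Lipschitz bijection that fixes the origin and has Jacobian at least $\frac12$. With $t=y\cdot e-r$,
\[
|\cT y-u|^2-|y-u|^2=\zeta(t)^2-2t\zeta(t)\le2M+5 .
\]
Since $\Phi$ is continuous and $0\le\Phi'(s)\le s$ for large $s$, we have $W(s')\le W(s)+C_M$ whenever $s'^2\le s^2+2M+5$. So applying $\cT$ to every $z_l$ increases each term of $K(u,z)$ by at most $C_M$.

If $|z_l-u|\le M$, then $\cT z_l=z_l-e$ and $r/2\le|\cT z_l|\le|z_l|-\frac12$. The term $W(z_l)/N$ then drops by at least $\gamma(r):=\frac1{2N}\inf_{s\ge r/2}W'(s)$. Thus $K(u,\cT z)\le K(u,z)+C-\gamma(r)$ on the event in question, with $C$ independent of $r$. A change of variables bounds its probability by $2^Ne^{C-\gamma(r)}$, and $\gamma(r)\to\infty$.
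\end{proof}

Fix a smooth radial function $\eta\ge0$ supported in $\{1<|u|<2\}$, with $\int\eta^2=1$. Let $\eta_R(u)=R^{-d/2}\eta(u/R)$.

\begin{lemma}\label{lem:aff}
Assume \eqref{eq:growth}. For every $y\in\R^d$, $\int\eta_R(u)^2\big(1-A(u,u+y)\big)du\to0$ as $R\to\infty$.
\end{lemma}
\begin{proof}
We may take $N\ge4$. Write $\delta^2f(u)=f(u+y)+f(u-y)-2f(u)$, and let $D(\cdot\|\cdot)$ denote relative entropy. Relative entropy dominates the squared Hellinger distance, so
\[
2\big(1-A(u,u+y)\big)\le D(P_u\|P_{u+y})+D(P_u\|P_{u-y})=\int\delta^2K(u,z)\,P_u(z)\,dz-\delta^2\Lambda(u).
\]
Here $\delta^2K(u,z)=\frac2N\delta^2W(u)+\frac2N\sum_l\delta^2W(u-z_l)$. The function $\delta^2W$ is continuous and vanishes at infinity, because $\nabla^2W\to0$. By Lemma \ref{lem:escape}, the integral on the right tends to $0$ as $|u|\to\infty$.

It remains to treat $\delta^2\Lambda$. The function $\Lambda$ is bounded below, since $W$ is bounded below and $e^{-W/N}$ is integrable. Restricting the integral that defines $\Lambda$ to $|z_l|\le1$ gives $\Lambda(u)\le o(|u|^2)$. Hence
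\[
\int\eta_R^2\,\delta^2\Lambda=\int\Lambda\,\delta^2(\eta_R^2)=O\Big(R^{-2}\sup_{|u|\le3R}|\Lambda(u)|\Big)\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
The function $B_N$ decays exponentially. Its Fourier transform $\widehat B_N$ is therefore radial, real analytic, and nonzero almost everywhere.

\textbf{Part (2).} By Bochner's theorem, $\widehat B_N(\xi)<0$ for some $\xi$. Let $k=|\xi|$, and define the complex function
\[
h_R(|u|)=e^{ik|u|}\,\eta_R(u)\,e^{\Lambda(u)/2}.
\]
By \eqref{eq:factor}, $Z_N\big[I_\infty(\operatorname{Re}h_R)+I_\infty(\operatorname{Im}h_R)\big]=\int B_N(y)C_R(y)\,dy$, where
\[
C_R(y)=\int\eta_R(u)\eta_R(u+y)\cos\big(k|u+y|-k|u|\big)\frac{u\cdot(u+y)}{|u||u+y|}\,A(u,u+y)\,du .
\]
Clearly $|C_R|\le1$. Fix $y$ and let $R\to\infty$. Then $\eta_R(\cdot+y)-\eta_R\to0$ in $L^2$. On the support of $\eta_R$ we have $|u+y|-|u|=y\cdot u/|u|+O(1/R)$, and the fraction tends to $1$ uniformly. We may replace $A$ by $1$, by Lemma \ref{lem:aff} or because $N=3$. Thus $C_R(y)\to\E\cos(k\,\omega\cdot y)$, with $\omega$ uniform on the unit sphere. By dominated convergence,
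\[
Z_N\big[I_\infty(\operatorname{Re}h_R)+I_\infty(\operatorname{Im}h_R)\big]\to\widehat B_N(\xi)<0 .
\]
So $I_\infty(h)<0$ for a real continuous $h$ with compact support in $(0,\infty)$. Uniform approximation gives a smooth one.

\textbf{Part (1).} Now $\widehat B_N>0$ almost everywhere. Let $Q(\Psi)=\iint\Psi(u)\cdot\Psi(v)B_N(u-v)\,du\,dv$. For $0\ne h\in L^2(\rho)$,
\[
Z_NI_\infty(h)=\int Q(\Psi_z)\,dz,\qquad\Psi_z(u)=F_h(u)e^{-K(u,z)/2},
\]
and the full integral converges absolutely by the Cauchy--Schwarz inequality. So it suffices to show that $Q(\Psi)>0$ whenever $\Psi\ne0$ and $Q(|\Psi|)<\infty$.

Such a $\Psi$ is locally integrable. Let $\Psi_n=\Psi\one_{|u|\le n}$, and choose a smooth, even, compactly supported probability density $\varphi$ with $\Psi*\varphi\ne0$. Since $\varphi*\varphi\le CB_N$, we have $\|(\Psi-\Psi_n)*\varphi\|_{L^2}^2\le CQ(|\Psi-\Psi_n|)\to0$. Using $|\widehat\varphi|\le1$, we obtain
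\[
(2\pi)^dQ(\Psi)=\lim_n\int\widehat B_N|\widehat\Psi_n|^2\ge\lim_n\int\widehat B_N|\widehat{\Psi_n*\varphi}|^2=\int\widehat B_N|\widehat{\Psi*\varphi}|^2>0 .\qedhere
\]
\end{proof}

\section{Coercivity for non-stationary processes, uniformly in $N$}\label{sec:nonstat}
We finally show that the same criterion governs long non-stationary trajectories, and that the constants do not depend on $N$. Let $\nu_0$ be the law of the initial relative positions, and let $\|h\|_\infty$ be the essential supremum of $|h|$.

\begin{theorem}[Uniform coercivity]\label{thm:unif}
Let $\Phi$ satisfy Assumption \ref{as}.

\textup{(1)} Suppose that $\Phi(|\cdot|)$ is negative definite on $\R^d$. Let $M>0$, and let $\cH$ be a finite dimensional space of bounded, compactly supported, almost everywhere continuous functions. There are $c,T_0>0$ such that
\[
\overline I_T(h)\ge c\|h\|_\infty^2,\qquad h\in\cH,
\]
for all $N\ge3$, all $T\ge T_0$, and all exchangeable $\nu_0$ with $D(\nu_0\|\pi_N)\le MN$. In particular, \eqref{eq:cc} holds with the same $c$.

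\textup{(2)} Suppose that \eqref{eq:growth} holds and that $\Phi(|\cdot|)$ is not negative definite. Then for every large $N$ there is $h\in C_c^\infty(0,\infty)$ such that $\lim_{T\to\infty}\overline I_T(h)<0$ whenever $D(\nu_0\|\pi_N)<\infty$.
\end{theorem}

\begin{remark}
The spaces $\cH$ include the piecewise polynomial spaces used in practice. The entropy bound holds for independent initial positions with a common bounded density $m_0$ of finite second moment. Indeed, the relative positions then have density at most $\|m_0\|_\infty^{N-1}$, while $\E H\le CN$ and $\log Z_N\le CN$ by \eqref{eq:Z}.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
Let $f_t^2\pi_N$ be the law at time $t$, and let $f^2\pi_N$ be its average over $[0,T]$, with $f_t,f\ge0$. Convexity of the Fisher information and the entropy dissipation inequality give
\begin{equation}\label{eq:fisher}
\int|\nabla f|^2d\pi_N\le\frac1T\int_0^T\!\!\int|\nabla f_t|^2d\pi_N\,dt\le\frac{D(\nu_0\|\pi_N)}{2\sigma^2T}.
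\end{equation}
For fixed $N$ we have $\lambda_N>0$, so $f\to1$ in $L^2(\pi_N)$ as $T\to\infty$. Hence $\overline I_T(h)\to I_\infty(h)$ for bounded $h$, uniformly over initial laws of bounded entropy. In part (2), $B_N$ is not positive definite for large $N$, so the claim follows from Theorem \ref{thm:stat}.

Suppose that part (1) fails. Then there are $N_n\ge3$, $T_n\to\infty$, admissible initial laws, and $h_n\in\cH$ with $\|h_n\|_\infty=1$, such that $\limsup\overline I_{T_n}(h_n)\le0$. By compactness we may replace $h_n$ by a uniform limit $h\ne0$. If $N_n$ is constant along a subsequence, then $I_\infty(h)\le0$, contrary to Theorem \ref{thm:stat}.

So $N_n\to\infty$, and the right side of \eqref{eq:fisher} is $o(N_n)$. By Theorem \ref{thm:mf}(1), along a subsequence, $m_n$ converges in law to a random steady state $m$. By exchangeability,
\[
\overline I_{T_n}(h)=\E\int|F_h*m_n|^2dm_n+O(1/N_n)\ \longrightarrow\ \E\int|F_h*m|^2dm .
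\]
The convergence holds because $F_h(y-z)\cdot F_h(y-z')$ is bounded and continuous $m^{\otimes3}$-almost everywhere. By Lemma \ref{lem:drift}, $m$ has a positive density and $\widehat m$ is real analytic. Since $0\ne F_h\in L^2(\R^d)$, we have $F_h*m\ne0$. So the limit is positive, a contradiction.
\end{proof}

When both criteria hold, coercivity can be observed on one trajectory, with effective sample size $NT$. Define the empirical form
\[
\widehat I_{N,T}(h)=\frac1T\int_0^T\frac1{N(N-1)(N-2)}\sum_{i,j,l\ \rm distinct}F_h(\br_{ij}^t)\cdot F_h(\br_{il}^t)\,dt .
\]

\begin{corollary}
In the setting of Theorem \ref{thm:unif}\textup{(1)}, assume also \eqref{eq:virial}, that $F_h$ is Lipschitz for each $h\in\cH$, and that $\nu_0=\pi_N$. There are $c,C>0$ such that, for all $N\ge3$ and $T>0$,
\[
\mathbb P\big(\widehat I_{N,T}(h)\ge c\|h\|_\infty^2\ \text{ for all }h\in\cH\big)\ge1-\frac C{NT}.
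\]
\end{corollary}
\begin{proof}
In a fixed basis of $\cH$, each matrix entry of $\widehat I_{N,T}$ is the time average of a function $G$ with $|\nabla_iG|\le C/N$ for every $i$. Its variance is at most
\[
\frac{2\Var_{\pi_N}(G)}{\lambda_NT}\le\frac{\sigma^2}{\lambda_N^2T}\int|\nabla G|^2d\pi_N\le\frac C{NT},
\]
by Theorem \ref{thm:gap}. The mean of $\widehat I_{N,T}$ is $I_\infty$, which is positive definite on $\cH$ uniformly in $N$ by Theorem \ref{thm:unif}. Chebyshev's inequality completes the proof.
\end{proof}

\appendix
\section{Positive definite functions and reversible diffusions}\label{sec:app}
A continuous even function $B:\R^d\to\R$ is \emph{positive definite} if $\sum_{i,j}c_ic_jB(y_i-y_j)\ge0$ for all finite families of points $y_i$ and real numbers $c_i$. It is \emph{negative definite} if this sum is at most $0$ whenever $\sum_ic_i=0$.

\begin{theorem}[\cite{BCR,Sch,Luk}]\label{thm:pd}
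\textup{(1)} \textup{(Bochner)} A continuous, even, integrable function is positive definite if and only if its Fourier transform is nonnegative.

\textup{(2)} \textup{(Schoenberg)} If $W$ is negative definite, then $e^{-tW}$ is positive definite for all $t>0$. If $e^{-tW}$ is positive definite along a sequence $t\downarrow0$, then $W=\lim(1-e^{-tW})/t$ is negative definite.

\textup{(3)} \textup{(Schoenberg)} $\Phi(|\cdot|)$ is negative definite in every dimension if and only if $s\mapsto\phi(\sqrt s)$ is completely monotone on $(0,\infty)$.

\textup{(4)} A positive definite function on $\R$ that is real analytic near $0$ is real analytic on $\R$.
\end{theorem}

\begin{theorem}\label{thm:diff}
Let $U\in C^1(\R^n)$, and suppose that $\pi=e^{-U}dx$ is a probability measure.

\textup{(1)} \textup{(\cite{Wie})} The operator $\Delta-\nabla U\cdot\nabla$ is essentially self-adjoint on $C_c^\infty(\R^n)$ in $L^2(\pi)$.

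\textup{(2)} \textup{(\cite{BBCG})} If $x\cdot\nabla U(x)\ge c|x|$ for some $c>0$ and all large $|x|$, then $\pi$ satisfies a Poincar\'e inequality.
\end{theorem}
The Lyapunov function proof of (2) in \cite{BBCG} uses only one derivative of $U$.

\end{document}
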